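\documentclass[aps,pra,reprint]{revtex4-2}
\usepackage{amsmath,amssymb,bbm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}

\begin{document}

\title{Optimal scaling of the number of settings in local common randomized measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Common randomized measurements use a prior state to reduce the number of settings needed to estimate multi-copy observables. In the known variance bound for $N_A$ qubits, the squared error of the prior is multiplied by $3^{N_A}$. We lower the base from $3$ to $\kappa=1.2897\ldots$, using single-qubit Haar-random measurements and a post-processing rule that adapts to the observable one qubit at a time. The base of the shot-noise term can be lowered from $2$ to $1.9$ at the same time, and all higher-order terms are bounded explicitly. We prove that $\kappa$ is optimal for unbiased setting-by-setting estimators with any ensemble of product bases, and for arbitrary estimators with independent Haar-random settings. Correlated settings evade both lower bounds and reach the base $1.16$, at a higher cost in shots.
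\end{abstract}

\maketitle

{\it Introduction---}
Randomized measurements (RMs) and classical shadows allow one to record data first and choose the observable afterwards~\cite{HKP,toolbox}. An experiment uses $N_U$ measurement settings and takes $N_M$ shots in each. On many platforms a new setting costs far more than a new shot, so it is important to know how small $N_U$ can be~\cite{ZhouLiu,HelsenWalter}.

Vermersch, Rath, Sundar, Branciard, Preskill and Elben introduced common randomized measurements (CRM) for this purpose~\cite{CRM}. They simulate the measurements on a known approximation $\sigma$ of the state $\rho$ and subtract the result from the data. For a multi-copy observable (MCO) $\tr(O\rho^{\otimes n})$ supported on a set $A$ of $N_A$ qubits, and random Pauli measurements, their main result is
\begin{equation}
\Var[\hat O]\le\frac{n^2\|O_A^{(1)}\|_2^2}{N_U}
\Big(3^{N_A}\|\Delta\|_2^2+\frac{2^{N_A}}{N_M}\Big)+\mathcal O(N_U^{-2}).
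\label{eq:old}
\end{equation}
Here $\Delta=\rho_A-\sigma_A$, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $nO_A^{(1)}$ is the gradient of the MCO at $\rho_A$. We call the first term in the bracket the \emph{setting term}, since no number of shots removes it. For their estimator the base $3$ is attained by Pauli strings.

Later work has treated CRM with global Clifford circuits and $4$-designs, which require entangling gates~\cite{Yang}. For Pauli measurements, Acharya {\it et al.}\ lowered the single-shot base below $2$ for positive observables~\cite{Acharya}. Closest to our question is a bound of Huang, Wang and Xu, obtained for inner-product estimation~\cite[Thm.~6]{HWX}. By bilinearity, it bounds the setting term of local Haar shadows by $(4/3)^{N_A}\|O_A^{(1)}\|_1^2\|\Delta\|_1^2$. These trace norms can be exponentially larger than the norms in Eq.~\eqref{eq:old}. In Hilbert--Schmidt norms the base for such shadows is $9/5$, a constant known from trace estimation with random product vectors~\cite{MeyerAvron}.

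Our approach uses the freedom in inverting an overcomplete measurement. This choice of a dual frame has been used to reduce single-shot variances~\cite{Innocenti,Fischer,Malmi,Caprotti}. We optimize it for the setting term. On one qubit, the optimal choice is aligned with the observable. A many-qubit observable has no preferred local axes, but we show that successive Schmidt decompositions supply suitable ones with no loss in the bound.

In this work we construct, for every $\epsilon>0$, unbiased estimators from single-qubit Haar-random measurements with
\begin{align}
\Var[\hat O]\le{}&\frac{n^2\|O_A^{(1)}\|_2^2}{N_U}
\Big((1+\epsilon)\kappa^{N_A}\|\Delta\|_2^2+C_\epsilon\frac{1.9^{N_A}}{N_M}\Big)\nonumber\\
&+\mathcal O(N_U^{-2}),
\label{eq:headline}
\end{align}
where $C_\epsilon$ depends only on $\epsilon$ and
\begin{equation}
\kappa=\max_{u>0}\frac{u}{(3+u)\big(1-\frac{\arctan\sqrt u}{\sqrt u}\big)}=1.2897\ldots
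\label{eq:kappa}
\end{equation}
The remainder is explicit, and it vanishes for $n=1$. Since $\kappa<4/3$, the setting term improves on that of Ref.~\cite{HWX} in the base as well as in both norms. We then prove matching lower bounds, and show how correlated settings get around them. All proofs are in the Supplemental Material (SM).

{\it Randomized measurements \& CRM estimators---}
Consider $N$ qubits. In one setting, qubit $i$ is measured along a unit vector $v_i\in\mathbb R^3$, with outcome $s_i=\pm1$. Unless stated otherwise, all axes are independent and uniform on the sphere. This is the local Haar ensemble, used for instance in Ref.~\cite{Brydges}. The prior $\sigma$ is any fixed Hermitian operator. We write $\widehat P_\rho(s|v)$ for the frequencies of the outcomes on $A$ in $N_M$ shots, and $P_B(s|v)$ for the diagonal entries of an operator $B$ on $A$ in the measured basis.

For $S\subseteq A$, let $s_S=\prod_{i\in S}s_i$ and $v_S=\bigotimes_{i\in S}v_i$. For Hermitian $B$, let $B_{[S]}\in(\mathbb R^3)^{\otimes|S|}$ collect the numbers $2^{-N_A/2}\tr(B\gamma)$, where $\gamma$ runs over the Pauli strings with support exactly $S$. Then $\|B\|_2^2=\sum_S\|B_{[S]}\|^2$, and
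\begin{equation}
\sum_sP_B(s|v)\,s_S=2^{N_A/2}\langle B_{[S]},v_S\rangle .
\label{eq:parity}
\end{equation}
We consider estimates of $\tr(B\rho_A)$ from one setting of the form
\begin{equation}
T(B)=\tr(B\sigma_A)+\sum_s\big[\widehat P_\rho-P_{\sigma_A}\big](s|v)\,g_B(v,s).
\label{eq:T}
\end{equation}
Our function $g_B$ is built from real weights $w_x(v)$, one for each tensor $x$:
\begin{equation}
g_B(v,s)=2^{-N_A/2}\sum_{S\subseteq A}w_{B_{[S]}}\big((v_i)_{i\in S}\big)\,s_S .
\label{eq:g}
\end{equation}
The linear choice $w_x=3^{|S|}\langle x,v_S\rangle$ gives $T(B)=\tr(B\hat\rho_\sigma)$, where $\hat\rho_\sigma$ is the CRM shadow of Ref.~\cite{CRM} on $A$.

{\it Adapted weights---}
Fix $u\ge0$ and define
\begin{equation}
h(t)=\frac{t}{J_u(1+ut^2)},\qquad J_u=\int_0^1\frac{t^2\,dt}{1+ut^2}.
\label{eq:h}
\end{equation}
We define $w_x$ for $x\in(\mathbb R^3)^{\otimes k}$ by recursion on $k$. For a scalar, $w_x=x$. Otherwise, take a Schmidt decomposition $x=\sum_{j=1}^3e_j\otimes x_j$, with orthonormal $e_j$ and mutually orthogonal (possibly zero) $x_j$, and set
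\begin{equation}
\begin{gathered}
w_x(v_1,\dots,v_k)=w_{x'}(v_2,\dots,v_k),\\
x'=\sum_{j=1}^3h(e_j\cdot v_1)\,x_j .
\end{gathered}
\label{eq:rec}
\end{equation}
For $u=0$ we have $h(t)=3t$ and recover the shadow. For $u>0$ the weights are nonlinear in $x$, and they rely less on the rare settings that are well aligned with the observable. Because the $x_j$ are orthogonal, second moments contain no cross terms and can be bounded one qubit at a time.

The measurements depend on neither $B$ nor $\sigma$. Each step of Eq.~\eqref{eq:rec} diagonalizes one $3\times3$ matrix. All weights of one setting cost $\mathcal O(4^{N_A})$ operations, which is the size of a general $B$.

{\it Estimation of single-copy observables---}
In the SM, App.~\ref{app:single}, we prove that $T(B)$ is unbiased and that, for all $B$, $\rho$, $\sigma$ and $N_M$,
\begin{equation}
\Var[T(B)]\le\Lambda\,\|B\|_2^2 .
\label{eq:single}
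\end{equation}
For $u=0$, $u=4$ and the maximizer $u_*\approx6.397$ of Eq.~\eqref{eq:kappa}, one can take $\Lambda$ to be, respectively,
\begin{align}
\Lambda_0&=(9/5)^{N_A}\|\Delta\|_2^2+1.71^{N_A}/N_M,\label{eq:L0}\\
\Lambda_1&=1.36^{N_A}\|\Delta\|_2^2+1.98^{N_A}/N_M,\label{eq:L1}\\
\Lambda_2&=\kappa^{N_A}\|\Delta\|_2^2+2.14^{N_A}/N_M.\label{eq:L2}
\end{align}
Averaging over settings divides the variance by $N_U$.

The larger shot noise in $\Lambda_2$ can be avoided by discarding atypical settings and then removing the resulting bias. We show in App.~\ref{app:trunc} that, for every $\epsilon>0$, there are weights for which $T(B)$ is exactly unbiased and Eq.~\eqref{eq:single} holds with
\begin{equation}
\Lambda_3=(1+\epsilon)\kappa^{N_A}\|\Delta\|_2^2+C_\epsilon\,1.9^{N_A}/N_M .
\label{eq:L3}
\end{equation}
These last weights come from a convexity argument, and our $C_\epsilon$ is large. At small sizes the explicit choices $\Lambda_1$ and $\Lambda_2$ are the useful ones.

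{\it Estimation of MCOs---}
Let $O$ be a Hermitian operator on $n$ copies of $A$, symmetrized over the copies. As in Ref.~\cite{CRM}, put
$O_A^{(k)}=\tr_{k+1,\dots,n}[O(\id^{\otimes k}\otimes\rho_A^{\otimes(n-k)})]$.
For $n\ge2$ the weights should be adapted to $O_A^{(1)}$, which depends on the unknown state. We therefore estimate it from part of the data and apply a one-step correction, a standard device in statistics~\cite{BKRW}.

Split the first $L<N_U$ settings into $m\ge n$ equal groups. Let $\hat\rho^{[t]}_\sigma$ be the average CRM shadow of group $t$, that is, a batch shadow~\cite{Rath}. Define
\begin{align}
\hat\Phi&=\tbinom mn^{-1}\!\!\sum_{t_1<\dots<t_n}\!\!\tr\big[O(\hat\rho_\sigma^{[t_1]}\otimes\dots\otimes\hat\rho_\sigma^{[t_n]})\big],\nonumber\\
\hat B&=\tbinom m{n-1}^{-1}\!\!\sum_{t_2<\dots<t_n}\!\!\tr_{2,\dots,n}\big[O(\id\otimes\hat\rho_\sigma^{[t_2]}\otimes\dots\otimes\hat\rho_\sigma^{[t_n]})\big].\nonumber
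\end{align}
Thus $\hat\Phi$ is the estimator of Ref.~\cite{CRM}, and $\hat B$ estimates $O_A^{(1)}$. Writing $T^{(r)}$ for Eq.~\eqref{eq:T} in setting $r$, our estimator is
\begin{equation}
\hat O=\frac{n}{N_U-L}\sum_{r=L+1}^{N_U}T^{(r)}(\hat B)-(n-1)\hat\Phi .
\label{eq:est}
\end{equation}
Our main result, proved in App.~\ref{app:mco}, is that $\hat O$ is unbiased and that, for each choice of weights above,
\begin{align}
\Var[\hat O]&\le\frac{n^2\|O_A^{(1)}\|_2^2\,\Lambda}{N_U-L}+\mathcal R,\label{eq:main}\\
\mathcal R&=\sum_{k=2}^n\binom nk^2\frac{k^{k+1}W_k}{L^{k-1}}
\Big(\frac{\Lambda}{N_U-L}+\frac{k\Lambda_0}{L}\Big),\nonumber
\end{align}
with $W_k=\Lambda_0^{k-1}\|O_A^{(k)}\|_2^2$. For $n=1$ we take $L=0$, $\hat B=O$ and $\mathcal R=0$. Choosing $\Lambda=\Lambda_3$, and $L$ a small fixed fraction of $N_U$, gives Eq.~\eqref{eq:headline} after renaming $\epsilon$. Equation~\eqref{eq:main} holds at finite $N_U$, and it shows that the term of order $k$ scales as $\|\Delta\|_2^{2k}$ when $N_M\to\infty$.

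{\it Optimality---}
Two lower bounds are proved in App.~\ref{app:lower}. Both hold already for $n=1$, $N_A=N$ and $\sigma=\id/2^N$.

First, let $(v_1,\dots,v_N)$ have an arbitrary joint distribution that does not depend on $B$. For each $B$, let $g_B$ be any function that makes Eq.~\eqref{eq:T} unbiased for all states. Then there are $B\ne0$ and a state $\rho\ne\sigma$ such that, for every $N_M$,
\begin{equation}
\Var[T(B)]\ge(\kappa^N-1)\,\|B\|_2^2\,\|\Delta\|_2^2 .
\label{eq:low1}
\end{equation}
The best coefficient of the setting term therefore lies between $\kappa^N-1$ and $\kappa^N$ for every $N$. If $g_B$ is linear in $B$, as it is for any classical shadow, Eq.~\eqref{eq:low1} holds with $9/5$ in place of $\kappa$. The nonlinearity of Eq.~\eqref{eq:rec} is thus necessary.

Second, neither bias nor joint processing of the settings helps. Take independent local Haar settings, $O=2^{-N/2}Z^{\otimes N}$ and $0<\delta\le2^{-N}$. Let $\hat O$ range over all functions of the settings and of the \emph{exact} outcome probabilities. If $N\to\infty$ with $N_U/\kappa^N\to\infty$ and $N_U\le1.45^N$, then
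\begin{equation}
\inf_{\hat O}\sup_{\|\rho-\sigma\|_2\le\delta}\!\E\big[(\hat O-\tr\,O\rho)^2\big]
=(1+o(1))\frac{\kappa^N\delta^2}{N_U}.
\label{eq:low2}
\end{equation}
In this regime Eq.~\eqref{eq:L2} has the correct prefactor as well as the correct base. Some upper limit on $N_U$ is unavoidable, because exact probabilities in $3^N$ generic settings determine $\rho$.

{\it Correlated settings---}
Neither lower bound covers correlated settings that are processed together, and such settings can do better. Draw independent uniform unit vectors $z_i\in\mathbb C^3$, and measure a block of $N+1$ settings with axes
\begin{equation}
v_{il}\propto\mathrm{Re}\big(e^{-\mathrm i\pi l/(N+1)}z_i\big),\qquad l=0,\dots,N.
\label{eq:scan}
\end{equation}
A Fourier transform in $l$ gives the correlators along the complex axes $z_i$. Similar phase scans are used to measure the coherence of GHZ states~\cite{Guhne}, and complex product vectors are known to reduce the variance of trace estimators~\cite{MeyerAvron}. In App.~\ref{app:complex} we combine the scan with Eq.~\eqref{eq:rec}. If the last $N_U-L$ settings form independent blocks of this kind, Eq.~\eqref{eq:main} holds with
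\begin{equation}
\Lambda_4=(N+1)\,1.16^{N_A}\|\Delta\|_2^2+4^{N_A}/N_M .
\label{eq:L4}
\end{equation}

{\it Example 1: Trace moments---}
The moments $p_n=\tr\rho_A^n$ give R\'enyi entropies and approximations of the von Neumann entropy. Here $O_A^{(1)}=\rho_A^{n-1}$~\cite{CRM}. We show in App.~\ref{app:mco} that one may also take
\begin{equation}
W_k=\big(3^{N_A}\|\Delta\|_2^2+5^{N_A}/N_M\big)^{k-1}
\label{eq:W}
\end{equation}
in Eq.~\eqref{eq:main}. For the purity, with $\Lambda=\Lambda_2$, $L=N_U/2$ and $N_M\to\infty$, this gives
\begin{equation}
\Var[\hat p_2]=\mathcal O\Big(\frac{\kappa^{N_A}p_2\|\Delta\|_2^2}{N_U}+\frac{5.4^{N_A}\|\Delta\|_2^4}{N_U^2}\Big).
\end{equation}
For Pauli batch shadows the corresponding bases are $3$ and $9$. The second term can dominate when the prior is inaccurate, and we do not claim that it is optimal.

{\it Example 2: Fidelity estimation---}
Let $O=|\psi\rangle\langle\psi|$ be an arbitrary target, and let $\sigma$ be a pure prior that has fidelity $\mathcal F$ with $\rho$. Then $\|\Delta\|_2^2\le2(1-\mathcal F)$. For $N_M\to\infty$, Eq.~\eqref{eq:L2} guarantees a standard error at most $\varepsilon$ once $N_U\ge2\kappa^N(1-\mathcal F)/\varepsilon^2$. Without a prior ($\sigma=0$), $N_U\ge\kappa^N/\varepsilon^2$ suffices. At $N=30$, the size simulated in Ref.~\cite{CRM}, the coefficient $3^N\approx2\times10^{14}$ of Eq.~\eqref{eq:old} becomes $\kappa^N\approx2\times10^3$. The guaranteed number of shots remains exponentially larger than the number of settings.

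{\it Conclusion and outlook---}
With independent local Haar settings, the worst-case cost of an inaccurate prior is $\kappa^{N_A}\|\rho_A-\sigma_A\|_2^2$. An explicit estimator attains it, and can be applied to data that have already been taken. Two questions remain open. Our shot-noise bases are only upper bounds, so the full trade-off between $N_U$ and $N_M$ is still to be found. We also do not know the optimal base when the settings may be correlated arbitrarily.

\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{toolbox} A. Elben {\it et al.}, Nat. Rev. Phys. \textbf{5}, 9 (2023).
\bibitem{ZhouLiu} Y. Zhou and Q. Liu, Quantum \textbf{7}, 1044 (2023).
\bibitem{HelsenWalter} J. Helsen and M. Walter, Phys. Rev. Lett. \textbf{131}, 240602 (2023).
\bibitem{CRM} B. Vermersch, A. Rath, B. Sundar, C. Branciard, J. Preskill, and A. Elben, PRX Quantum \textbf{5}, 010352 (2024), arXiv:2304.12292.
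\bibitem{Yang} Z. Yang, D. Chen, Z. Li, and H. Zhu, arXiv:2511.22509.
\bibitem{Acharya} J. Acharya, A. Dharmavarapu, Y. Liu, and N. Yu, arXiv:2609.35547.
\bibitem{HWX} Z. Huang, K. Wang, and P. Xu, arXiv:2605.14256.
\bibitem{MeyerAvron} R. A. Meyer and H. Avron, arXiv:2309.04952.
\bibitem{Innocenti} L. Innocenti {\it et al.}, arXiv:2301.13229.
\bibitem{Fischer} L. E. Fischer, T. Dao, I. Tavernelli, and F. Tacchino, arXiv:2401.18071.
\bibitem{Malmi} J. Malmi, K. Korhonen, D. Cavalcanti, and G. Garc\'ia-P\'erez, arXiv:2401.18049.
\bibitem{Caprotti} A. Caprotti, J. Morris, and B. Daki\'c, arXiv:2402.06727 and arXiv:2601.16266.
\bibitem{Brydges} T. Brydges {\it et al.}, Science \textbf{364}, 260 (2019).
\bibitem{BKRW} P. J. Bickel, C. A. J. Klaassen, Y. Ritov, and J. A. Wellner, {\it Efficient and Adaptive Estimation for Semiparametric Models} (Johns Hopkins University Press, 1993).
\bibitem{Rath} A. Rath {\it et al.}, PRX Quantum \textbf{4}, 010318 (2023).
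\bibitem{Guhne} O. G\"uhne, C.-Y. Lu, W.-B. Gao, and J.-W. Pan, Phys. Rev. A \textbf{76}, 030305 (2007).
\bibitem{Azuma} W. Hoeffding, J. Am. Stat. Assoc. \textbf{58}, 13 (1963); K. Azuma, T\^ohoku Math. J. \textbf{19}, 357 (1967).
\bibitem{Hoeffding} W. Hoeffding, Ann. Math. Stat. \textbf{19}, 293 (1948).
\end{thebibliography}

\clearpage
\onecolumngrid
\appendix
\begin{center}
{\large\textbf{Supplemental Material}}
\end{center}

\section{Statistical analysis of the adapted estimator}
\label{app:single}
In this appendix we prove Eqs.~\eqref{eq:single}--\eqref{eq:L2}. Throughout the SM, decimal values come from evaluating the stated closed forms or one-dimensional integrals.

\subsection{One qubit}
Let $e$ be a unit vector and let $v$ be uniform on the sphere, so that $t=e\cdot v$ is uniform on $[-1,1]$. Put
\[
\alpha=\E[t^2h(t)^2],\qquad c=\E[h(t)^2],\qquad a=\max\{\alpha,(c-\alpha)/2\}.
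\]
We have $\E[th(t)]=1$ by the definition of $J_u$. Invariance under rotations about $e$ then gives
\begin{equation}
\E[h(e\cdot v)\,v]=e,\qquad
\E[h(e\cdot v)^2\,vv^T]=\alpha\,ee^T+\frac{c-\alpha}{2}(\id-ee^T)\le a\id .
\label{eq:one}
\end{equation}
Integrating, differentiating in $u$, and using $\E[(1+ut^2)h(t)^2]=1/J_u$, we find
\begin{equation}
J_u=\frac1u\Big(1-\frac{\arctan\sqrt u}{\sqrt u}\Big),\qquad
\alpha=-\frac{J_u'}{J_u^2},\qquad c=\frac1{J_u}-u\alpha .
\label{eq:closed}
\end{equation}
Thus $1/\kappa=\min_u(3+u)J_u$. In the variable $p=1/(3+u)$, the function $(3+u)J_u=\E[t^2/(p+(1-3p)t^2)]$ is strictly convex. Its derivative changes sign between $u=6.39$ and $u=6.41$, so it has a unique minimizer $u_*$ there. At $u_*$ we have $J_u+(3+u)J_u'=0$, and Eq.~\eqref{eq:closed} gives
\begin{equation}
\alpha=\kappa,\qquad c=3\kappa,\qquad a=\kappa .
\end{equation}
The shot noise will be governed by
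\begin{equation}
b(c)=\tfrac14\Big(1+c+\sqrt{(c-1)^2+4c/3}\Big).
\label{eq:b}
\end{equation}
The values we need are the following.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$u$ & $J_u$ & $a$ & $c$ & $b(c)$\\\hline
$0$ & $1/3$ & $9/5$ & $3$ & $1.7071$\\
$4$ & $0.11161$ & $1.3530$ & $3.5482$ & $1.9747$\\
$u_*$ & $0.08251$ & $1.2898$ & $3.8693$ & $2.1322$
\end{tabular}
\end{center}

\subsection{Moments of the weights}
To make Eq.~\eqref{eq:rec} unambiguous, view $x$ as a $3\times3^{k-1}$ matrix. Choose an orthonormal eigenbasis $(e_j)$ of $xx^T$ by a fixed measurable rule that depends only on $xx^T$, and put $x_j=x^Te_j$. By induction, $w_{-x}=-w_x$. Since $h$ is odd and bounded, $w_x$ is odd in each $v_i$ and bounded.

Write $\mathbf v=v_1\otimes\dots\otimes v_k$. We claim that, for all $x,y\in(\mathbb R^3)^{\otimes k}$,
\begin{equation}
\E[w_x\mathbf v]=x,\qquad
\E[w_x^2\langle y,\mathbf v\rangle^2]\le C_1a^k\|x\|^2\|y\|^2,\qquad
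\E[w_x^2]\le C_2c^k\|x\|^2,
\label{eq:weights}
\end{equation}
with $C_1=C_2=1$. This is clear for $k=0$. For $k\ge1$, condition on $v_1$ and apply the induction hypothesis to $x'$. By Eq.~\eqref{eq:one},
\[
\E[w_x\mathbf v]=\E[v_1\otimes x']=\sum_je_j\otimes x_j=x .
\]
Orthogonality of the $x_j$ gives $\|x'\|^2=\sum_jh(e_j\cdot v_1)^2\|x_j\|^2$. Hence $\E\|x'\|^2=c\|x\|^2$, which proves the third relation. Finally, contracting the first index of $y$ with $v_1$ gives a tensor of squared norm $v_1^Tyy^Tv_1$. Therefore
\[
\E[w_x^2\langle y,\mathbf v\rangle^2]
\le a^{k-1}\sum_j\|x_j\|^2\,\E\big[h(e_j\cdot v_1)^2\,v_1^Tyy^Tv_1\big]
\le a^k\|x\|^2\,\tr(yy^T),
\]
which is the second relation.

\subsection{Variance bound}
We show that any bounded weights that are odd in each axis and satisfy Eq.~\eqref{eq:weights} with $a\ge1$ make $T(B)$ unbiased, and give Eq.~\eqref{eq:single} with
\begin{equation}
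\Lambda=C_1a^{N_A}\|\Delta\|_2^2+C_2\,b(c)^{N_A}/N_M .
\label{eq:general}
\end{equation}
Equations~\eqref{eq:L0}--\eqref{eq:L2} then follow from the table.

Abbreviate $w_S=w_{B_{[S]}}$. By Eq.~\eqref{eq:parity},
\[
\E[T(B)|v]=\tr(B\sigma_A)+f(v),\qquad f(v)=\sum_Sw_S\langle\Delta_{[S]},v_S\rangle .
\]
Since $\E f=\sum_S\langle\Delta_{[S]},B_{[S]}\rangle=\tr(B\Delta)$, the estimator is unbiased. The shots are independent given $v$, so the law of total variance gives
\[
\Var[T(B)]\le\E[f^2]+\E[g_B(v,s)^2]/N_M,
\]
where $s$ is the outcome of one shot. The triangle inequality in $L^2$ and the Cauchy--Schwarz inequality bound the first term:
\begin{equation}
\E[f^2]\le C_1\Big(\sum_Sa^{|S|/2}\|B_{[S]}\|\,\|\Delta_{[S]}\|\Big)^2
\le C_1a^{N_A}\|B\|_2^2\|\Delta\|_2^2 .
\label{eq:f}
\end{equation}

For the second term, put $\tilde v_i=s_iv_i$. Oddness gives $g_B(v,s)=2^{-N_A/2}\sum_Sw_S(\tilde v)$. With respect to the uniform probability measure $d\tilde v$, the vectors $\tilde v_i$ have the joint density
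\[
\pi_{\rho_A}(\tilde v)=\tr\Big[\rho_A\bigotimes_{i\in A}\big(\id+\tilde v_i\cdot(X,Y,Z)\big)\Big].
\]
We claim that, for every $\eta>0$ and all bounded functions $w_S$ of $(\tilde v_i)_{i\in S}$ that are odd in each argument,
\begin{equation}
\int\pi_{\rho_A}\Big(\sum_Sw_S\Big)^2d\tilde v
\le\sum_S(1+\eta)^{N_A-|S|}\Big(1+\frac1{3\eta}\Big)^{|S|}\int w_S^2\,d\tilde v .
\label{eq:shot}
\end{equation}
We use induction on $N_A$, the case $N_A=0$ being trivial. Pick $i\in A$ and fix all vectors except $\tilde v_i$. The conditional state of qubit $i$ is positive, so $\pi_{\rho_A}=\pi_{\rho_{A\setminus i}}\,(1+r\cdot\tilde v_i)$ for some vector $r$ with $|r|\le1$. Write $\sum_Sw_S=F_0+F_1$, where $F_1$ collects the sets containing $i$. As functions of $\tilde v_i$, $F_0$ is constant and $F_1$ is odd. Using $\int(r\cdot\tilde v_i)^2d\tilde v_i\le1/3$, we get
\begin{align*}
\int(1+r\cdot\tilde v_i)(F_0+F_1)^2d\tilde v_i
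&=F_0^2+\int F_1^2\,d\tilde v_i+2F_0\int(r\cdot\tilde v_i)F_1\,d\tilde v_i\\
&\le(1+\eta)F_0^2+\Big(1+\frac1{3\eta}\Big)\int F_1^2\,d\tilde v_i .
\end{align*}
The right-hand side does not involve $r$. Multiply it by $\pi_{\rho_{A\setminus i}}$ and apply the induction hypothesis to $F_0$, and to $F_1$ at each fixed $\tilde v_i$. This proves Eq.~\eqref{eq:shot}.

Let $\eta$ be the positive solution of $1+\eta=c\,(1+1/(3\eta))$. Then $1+\eta=2b(c)$. Equations~\eqref{eq:weights} and~\eqref{eq:shot} give $\E[g_B^2]\le C_2\,b(c)^{N_A}\|B\|_2^2$, which completes the proof of Eq.~\eqref{eq:general}.

\section{Reducing the shot noise at the optimal base}
\label{app:trunc}
We construct weights that satisfy Eq.~\eqref{eq:weights} with $a=\kappa$, $c=3.39$, $C_1=1+\epsilon$, and $C_2$ depending only on $\epsilon$. Since $b(3.39)<1.898$, Eq.~\eqref{eq:general} then gives Eq.~\eqref{eq:L3}. For $k=0$ we keep $w_x=x$, so let $k\ge1$.

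Take $u=u_*$ and let $q(t)=th(t)$. Then $q\ge0$ and $\E q=1$. The ratio $q(t)/t^2$ lies between $1/[(1+u_*)J_{u_*}]$ and $1/J_{u_*}$. Define $\beta$ by
\begin{equation}
\ln\beta=\int_0^1q(t)\ln\frac{q(t)}{t^2}\,dt\approx1.215,\qquad\text{so that}\quad\beta\approx3.37<3.39 .
\end{equation}
Fix $0<\eta<1/2$ with $(1-2\eta)^{-2}\le1+\epsilon$.

\subsection{Truncated weights}
Let $\|x\|=1$. Contract the first $i-1$ indices of $x$ with $v_1,\dots,v_{i-1}$. The resulting tensor $x^{(i)}$ is nonzero almost surely. Diagonalize
$x^{(i)}x^{(i)T}/\|x^{(i)}\|^2=\sum_j\lambda_{ij}e_{ij}e_{ij}^T$ by the rule fixed above, and set
\[
t_{ij}=e_{ij}\cdot v_i,\qquad p_i=\sum_j\lambda_{ij}t_{ij}^2,\qquad q_i=\sum_j\lambda_{ij}q(t_{ij}),\qquad R=\prod_{i=1}^k\frac{q_i}{p_i}.
\]
Since $p_i=\|x^{(i+1)}\|^2/\|x^{(i)}\|^2$, we have $\prod_ip_i=\langle x,\mathbf v\rangle^2$. Each $q_i$ is a probability density in $v_i$, given the earlier axes. Hence $\prod_iq_i=R\langle x,\mathbf v\rangle^2$ is the density of a probability measure $Q$.

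The log-sum inequality gives
\[
q_i\ln\frac{q_i}{p_i}\le\sum_j\lambda_{ij}\,q(t_{ij})\ln\frac{q(t_{ij})}{t_{ij}^2}.
\]
Under $Q$, the variable $\ln(q_i/p_i)$ thus has conditional mean at most $\ln\beta$. It also lies in a fixed interval of length $\ell=\ln(1+u_*)$. The Azuma--Hoeffding inequality~\cite{Azuma} gives, for $\tau>0$,
\[
Q(\ln R>k\ln\beta+\tau)\le e^{-2\tau^2/(k\ell^2)} .
\]
Take $\tau=\ln C+k\theta$ with $\theta=\ln(3.39/\beta)>0$ and $C>1$. Then $\tau^2\ge4k\theta\ln C$. Hence $Q(R>C\,3.39^k)\le\eta$ for some $C$ that depends only on $\eta$.

Let $\tilde w=R\langle x,\mathbf v\rangle$ if $R\le C\,3.39^k$, and $\tilde w=0$ otherwise. This function is bounded and odd in each axis, and
\begin{equation}
\E[\tilde w\langle x,\mathbf v\rangle]=Q(R\le C\,3.39^k)\ge1-\eta .
\label{eq:support}
\end{equation}
It also satisfies, for all $y$,
\begin{equation}
\E[\tilde w^2]\le C\,3.39^k,\qquad\E[\tilde w^2\langle y,\mathbf v\rangle^2]\le\kappa^k\|y\|^2 .
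\label{eq:constraints}
\end{equation}
The first bound holds because $\tilde w^2\le C\,3.39^k\prod_iq_i$. For the second, Cauchy--Schwarz gives
\[
\tilde w^2\le\prod_i\frac{q_i^2}{p_i}\le\prod_i\sum_j\lambda_{ij}h(t_{ij})^2 .
\]
Multiply by $\langle y,\mathbf v\rangle^2=\|y^{(k+1)}\|^2$, with $y^{(i)}$ defined like $x^{(i)}$, and integrate over $v_k,\dots,v_1$ in this order. By Eq.~\eqref{eq:one}, the integral over $v_i$ of the $i$th factor times $\|y^{(i+1)}\|^2$ is at most $\kappa\|y^{(i)}\|^2$.

\subsection{Removing the bias}
Let $\mathcal K$ be the set of tensors $\E[\tilde w\mathbf v]$, where $\tilde w$ now ranges over all bounded functions that are odd in each axis and obey Eq.~\eqref{eq:constraints}. This set is convex. By Eq.~\eqref{eq:support}, its support function is at least $1-\eta$ in every unit direction, so its closure contains the ball of radius $1-\eta$. In finite dimension a convex set and its closure have the same interior. Hence $\mathcal K$ contains the open ball of radius $1-\eta$.

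For $x\ne0$, choose $\tilde w$ with $\E[\tilde w\mathbf v]=(1-2\eta)x/\|x\|$ and put $w_x=\|x\|\tilde w/(1-2\eta)$. Put $w_0=0$. These weights satisfy Eq.~\eqref{eq:weights} with $C_1=1+\epsilon$ and $C_2=(1+\epsilon)C$. To make the choice measurable in $x$, take a polytope that lies in the open ball and contains the ball of radius $1-2\eta$. Fix $\tilde w$ at its vertices and interpolate linearly on a triangulation.

\section{Variance bounds for MCOs to all orders}
\label{app:mco}
\subsection{General MCOs}
Let $\xi_t=\hat\rho_\sigma^{[t]}-\rho_A$. These are independent, identically distributed, centered vectors in the Euclidean space of Hermitian operators. By Eq.~\eqref{eq:L0}, their covariance operator $\mathcal C$ satisfies $0\le\mathcal C\le\nu\id$ with $\nu=m\Lambda_0/L$.

For a set $K$ of at most $k$ batches, let $O_A^{(k)}[\xi_K]$ denote the contraction of $|K|$ copies of $O_A^{(k)}$ with the $\xi_t$, $t\in K$. For $|K|=k-1$ this is a single-copy operator, and we put $D_k=\E\|O_A^{(k)}[\xi_K]\|_2^2$. A tensor product of $j$ distinct $\xi_t$ has covariance $\mathcal C^{\otimes j}\le\nu^j\id$. Therefore
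\begin{equation}
D_k\le\nu^{k-1}\|O_A^{(k)}\|_2^2=(m/L)^{k-1}W_k,\qquad
\E\big[O_A^{(k)}[\xi_K]^2\big]\le\nu D_k\quad\text{for }|K|=k .
\label{eq:D}
\end{equation}
The second bound follows by conditioning on all but one of the $\xi_t$.

Insert $\hat\rho_\sigma^{[t]}=\rho_A+\xi_t$ into $\hat\Phi$ and $\hat B$ and expand. With $H_k=\binom mk^{-1}\sum_{|K|=k}O_A^{(k)}[\xi_K]$, this gives the Hoeffding decompositions~\cite{Hoeffding}
\[
\hat\Phi=\sum_{k=0}^n\binom nkH_k,\qquad
\hat B=\sum_{k=1}^n\binom{n-1}{k-1}\binom m{k-1}^{-1}\sum_{|K|=k-1}O_A^{(k)}[\xi_K].
\]
Here $H_0=\tr(O\rho_A^{\otimes n})$, and terms with different $K$ are orthogonal in $L^2$. Hence, for $k\ge1$,
\begin{equation}
\E H_k=0,\qquad\E[H_k^2]\le\binom mk^{-1}\nu D_k,\qquad\text{and}\quad
\E\|\hat B\|_2^2=\sum_{k=1}^n\binom{n-1}{k-1}^2\binom m{k-1}^{-1}D_k .
\label{eq:H}
\end{equation}

Let $\mathcal D$ denote the data from the first $L$ settings. The other settings are independent of $\mathcal D$, so
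\[
\E[\hat O|\mathcal D]=n\tr(\hat B\rho_A)-(n-1)\hat\Phi
=\sum_{k=0}^n\Big[n\binom{n-1}k-(n-1)\binom nk\Big]H_k
=\sum_{k=0}^n(1-k)\binom nkH_k .
\]
Thus $\hat O$ is unbiased, and the first-order term $H_1$ has cancelled. Moreover, Eq.~\eqref{eq:single} gives $\Var[\hat O|\mathcal D]\le n^2\Lambda\|\hat B\|_2^2/(N_U-L)$. By the law of total variance, Eq.~\eqref{eq:H} and $n\binom{n-1}{k-1}=k\binom nk$,
\begin{equation}
\Var[\hat O]\le\sum_{k=1}^n\binom nk^2D_k
\Bigg[\frac{k^2\Lambda}{(N_U-L)\binom m{k-1}}+\frac{(k-1)^2\nu}{\binom mk}\Bigg].
\end{equation}
The term $k=1$ is the first term of Eq.~\eqref{eq:main}. For $k\ge2$, Eq.~\eqref{eq:D} and $\binom mj\ge(m/k)^j$ for $j\le k$ give the terms of $\mathcal R$.

The same argument makes the remainder of Eq.~\eqref{eq:old} explicit. Indeed, Eq.~\eqref{eq:H} gives
\[
\Var[\hat\Phi]\le\sum_{k=1}^n\binom nk^2\Big(\frac{k\Lambda_0}{L}\Big)^k\|O_A^{(k)}\|_2^2 .
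\]
For Pauli measurements this holds with $\Lambda_0$ replaced by the bracket in Eq.~\eqref{eq:old}, whose case $n=1$ has no remainder and bounds $\mathcal C$.

\subsection{Trace moments}
For $p_n$, the operator $O$ is the average of the $n$-cycles on the copies. If $|K|=k-1\ge1$, then $O_A^{(k)}[\xi_K]$ is an average of matrix products. Each product contains every $\xi_t$, $t\in K$, once, and its other factors equal $\rho_A$. Since $\|\rho_A\|_\infty\le1$, we get $D_k\le(\E\|\xi_t\|_2^2)^{k-1}$.

For one setting, $\E\|\hat\rho_\sigma-\rho_A\|_2^2$ is the sum of $\Var[T(B)]$ at $u=0$ over the normalized Pauli strings $B$. The squared weights of the strings with support $S$ add up to $9^{|S|}$. The sum is therefore at most
\[
\sum_S9^{|S|}\Big(\E\big[\langle\Delta_{[S]},v_S\rangle^2\big]+\frac{2^{-N_A}}{N_M}\Big)
=\sum_S3^{|S|}\|\Delta_{[S]}\|^2+\frac{5^{N_A}}{N_M}.
\]
Averaging within a batch multiplies this by $m/L$. Hence $D_k\le(m/L)^{k-1}W_k$ also holds for $k\ge2$ with $W_k$ from Eq.~\eqref{eq:W}.

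\section{Lower bounds}
\label{app:lower}
Here $A$ consists of all $N$ qubits, $\sigma=\id/2^N$ and $\mathbf v=v_A$. We only use operators $B$ and $\Delta$ whose Pauli strings have full support, and write $x=B_{[A]}$ and $y=\Delta_{[A]}$. Then $\sigma+\Delta$ is a state whenever $\|y\|\le2^{-N}$, and
\begin{equation}
P_\Delta(s|v)=2^{-N/2}s_A\langle y,\mathbf v\rangle .
\label{eq:data}
\end{equation}
For a unit vector $e$, define the trace-one matrix $\Sigma_e=(\id+u_*ee^T)/(3+u_*)$. If one of $e$ and $v$ is uniform and the other is fixed, then
\begin{equation}
\E\frac{(e\cdot v)^2}{v^T\Sigma_ev}=(3+u_*)J_{u_*}=\frac1\kappa .
\label{eq:fisher}
\end{equation}

\subsection{Arbitrary ensembles: proof of Eq.~\eqref{eq:low1}}
Put $w(v)=2^{-N/2}\sum_sg_B(v,s)s_A$. By Eq.~\eqref{eq:data}, $\E[T(B)|v]=w\langle y,\mathbf v\rangle$. Unbiasedness thus forces $\E[w\mathbf v]=x$, and
\begin{equation}
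\Var[T(B)]\ge\E[w^2\langle y,\mathbf v\rangle^2]-\|x\|^2\|y\|^2 .
\label{eq:varlow}
\end{equation}
Take $x=\bigotimes_ie_i$ and $\Sigma=\bigotimes_i\Sigma_{e_i}$. By Eq.~\eqref{eq:fisher}, the average of $\E[\langle x,\mathbf v\rangle^2/\langle\mathbf v,\Sigma\mathbf v\rangle]$ over independent uniform $e_i$ is $\kappa^{-N}$, whatever the law of $v$. Fix $e_i$ for which this quantity is at most $\kappa^{-N}$. By Cauchy--Schwarz,
\[
1=\big(\E[w\langle x,\mathbf v\rangle]\big)^2\le\kappa^{-N}\,\E[w^2\langle\mathbf v,\Sigma\mathbf v\rangle].
\]
Since $\Sigma$ is positive with trace one, one of its eigenvectors $y$ satisfies $\E[w^2\langle y,\mathbf v\rangle^2]\ge\kappa^N\|y\|^2$. Scaling $y$ to norm $2^{-N}$ and using Eq.~\eqref{eq:varlow} proves Eq.~\eqref{eq:low1}.

If $g_B$ is linear in $B$, then $w=\langle d(v),x\rangle$ for a tensor $d(v)$ with $\E[\mathbf v\,d^T]=\id$. In particular $\E\langle d,\mathbf v\rangle=3^N$. For uniform $e$,
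\[
\E_e[(e\cdot v)^2ee^T]=(\id+2vv^T)/15\ge vv^T/5 .
\]
The average of $\E[w^2\langle x,\mathbf v\rangle^2]$ over $x=\bigotimes_ie_i$ is therefore at least $5^{-N}\E[\langle d,\mathbf v\rangle^2]\ge(9/5)^N$. Choosing $x$ that reaches this value and $y=2^{-N}x$ gives Eq.~\eqref{eq:low1} with base $9/5$.

\subsection{Arbitrary estimators: proof of Eq.~\eqref{eq:low2}}
The upper bound is Eq.~\eqref{eq:f} with $u=u_*$. For the lower bound we compute a Bayes risk.

Let $e$ be the $Z$ axis, $x=e^{\otimes N}$ and $\Sigma=\Sigma_e^{\otimes N}$. Then $\Sigma x=px$ with $p=\lambda^N$ and $\lambda=(1+u_*)/(3+u_*)<1$. Numerically, $\lambda/\kappa\approx0.610$. Put $\mu=N_U/\kappa^N$ and $\zeta=\mu^{-1/2}$. Our assumptions imply
\begin{equation}
\zeta\to0,\qquad\zeta\mu\to\infty,\qquad p\mu\le(1.45\times0.62)^N\to0 .
\label{eq:limits}
\end{equation}

Fix $0<\eta<1$. Let $y$ be a centered Gaussian vector with covariance $\Sigma+\zeta xx^T$, independent of the settings. Then $\E\|y\|^2=1+\zeta$ and $\Var[\|y\|^2]\le2(p+\zeta)(1+\zeta)\to0$. The event $\mathcal E=\{\|y\|\le1+\eta\}$ thus has probability $1-o(1)$. On $\mathcal E$, the choice $\Delta_{[A]}=\delta y/(1+\eta)$ gives an admissible state.

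By Eq.~\eqref{eq:data}, the exact probabilities are functions of the numbers $Y_r=\langle y,\mathbf v^{(r)}\rangle$. The quantity to be estimated is $\delta\vartheta/(1+\eta)$, with $\vartheta=\langle x,y\rangle$. It therefore suffices to prove that every function $\hat\vartheta$ of the settings and of $Y$ satisfies
\begin{equation}
\E[\mathbf 1_{\mathcal E}(\hat\vartheta-\vartheta)^2]\ge(1-o(1))(1-\eta)/\mu ,
\label{eq:goal}
\end{equation}
and then to let $\eta\to0$.

{\it Information in the settings.}
Put $G_{rr'}=\langle\mathbf v^{(r)},\Sigma\mathbf v^{(r')}\rangle$ and $\chi_r=\langle x,\mathbf v^{(r)}\rangle$. Let $\hat v=\Sigma_e^{1/2}v/|\Sigma_e^{1/2}v|$. The correlation matrix of $G$ has entries $\hat G_{rr'}=\prod_i\hat v_i^{(r)}\cdot\hat v_i^{(r')}$. By Eq.~\eqref{eq:fisher} and symmetry about $e$, the eigenvalues of $\E[\hat v\hat v^T]$ are $\lambda/\kappa$ and, twice, $(1-\lambda/\kappa)/2$. Their squares add up to less than $0.45$. Hence
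\[
\E\|\hat G-\id\|_2^2\le N_U^2\,0.45^N\le0.95^N .
\]
The event $\mathcal G=\{\hat G\ge(1-\eta)\id\}$ thus has probability $1-o(1)$. On $\mathcal G$, define $I=\chi^TG^{-1}\chi$. Using Eq.~\eqref{eq:fisher} again,
\begin{equation}
I\le\frac1{1-\eta}\sum_r\frac{\chi_r^2}{G_{rr}},\qquad
\E[I|\mathcal G]\le\bar I:=\frac{\mu}{(1-\eta)\Pr(\mathcal G)} .
\label{eq:I}
\end{equation}

{\it Posterior variance.}
Fix settings in $\mathcal G$. Then $(\vartheta,Y)$ is Gaussian, with $\Var[\vartheta]=p+\zeta$, $\mathrm{Cov}(\vartheta,Y)=(p+\zeta)\chi$ and $\mathrm{Cov}(Y)=G+\zeta\chi\chi^T$. By the Sherman--Morrison formula, the variance of $\vartheta$ given $Y$ is
\[
V(I)=(p+\zeta)-\frac{(p+\zeta)^2I}{1+\zeta I}=\frac{(p+\zeta)(1-pI)}{1+\zeta I}.
\]
Given $Y$, the error $\hat\vartheta-\vartheta$ is Gaussian with second moment $M\ge V(I)$ and fourth moment at most $3M^2$. By Cauchy--Schwarz, its second moment on $\mathcal E$ is at least $M(1-\sqrt{3\Pr(\mathcal E^c|Y)})$. It is also nonnegative, so this bound remains true with $V(I)$ in place of $M$. Averaging over $Y$, and using concavity of the square root, gives at least $V(I)(1-\sqrt{3\Pr(\mathcal E^c)})$.

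Finally, $V$ is convex and decreasing on $[0,\infty)$. Jensen's inequality and Eq.~\eqref{eq:I} give
\[
\E[\mathbf 1_{\mathcal E}(\hat\vartheta-\vartheta)^2]\ge(1-o(1))\,V(\bar I)
\ge(1-o(1))\frac{\zeta(1-p\bar I)}{1+\zeta\bar I}
\]
for large $N$. By Eq.~\eqref{eq:limits}, the right-hand side is $(1-o(1))/\bar I$. This proves Eq.~\eqref{eq:goal}.

\section{Variance bound for correlated settings}
\label{app:complex}
We first repeat App.~\ref{app:single} over $\mathbb C$. Let $z$ be a uniform unit vector of $\mathbb C^3$, let $e$ be a fixed one, and put $t=z^\dagger e$. Then $|t|^2$ has density $2(1-|t|^2)$ on $[0,1]$. Define
\[
h(t)=\frac{t}{J_u(1+u|t|^2)},\qquad
J_u=\E\frac{|t|^2}{1+u|t|^2}=\frac{u+2}{u^2}-\frac{2(1+u)\ln(1+u)}{u^3}.
\]
Invariance under the unitaries that fix $e$ gives $\E[h(t)z]=e$ and $\E[|h(t)|^2zz^\dagger]\le a\id$. Here $\alpha=\E|th|^2=-J_u'/J_u^2$, $c=\E|h|^2=1/J_u-u\alpha$ and $a=\max\{\alpha,(c-\alpha)/2\}$, as before. At $u=4.8$ we find $J_u\approx0.11076$, $\alpha\approx1.1582$ and $c\approx3.4695$. Thus $a<1.16$ and $c<3.5$.

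Define complex weights by Eq.~\eqref{eq:rec}, with $e_j$ the eigenvectors of $xx^\dagger$ and $x'=\sum_jh(z_1^\dagger e_j)x_j$. The induction that proves Eq.~\eqref{eq:weights} applies unchanged. With $z_S=\bigotimes_{i\in S}z_i$, it gives
\[
\E[w_xz_S]=x,\qquad
\E|w_x\langle y,z_S\rangle|^2\le a^{|S|}\|x\|^2\|y\|^2,\qquad
\E|w_x|^2\le c^{|S|}\|x\|^2 .
\]
Multiplying any $z_i$ by a phase multiplies $w_x$ by a phase.

Now let $\phi_l=\pi l/(N+1)$ and $r_{il}=2\,\mathrm{Re}(e^{-\mathrm i\phi_l}z_i)$, so that $v_{il}=r_{il}/|r_{il}|$ in Eq.~\eqref{eq:scan}. We have $e^{\mathrm i\phi_l}r_{il}=z_i+e^{2\mathrm i\phi_l}\bar z_i$. The tensor product of these vectors over $i\in S$ is a polynomial in $e^{2\mathrm i\phi_l}$ of degree at most $N$, with constant term $z_S$. Averaging over the $(N+1)$th roots of unity extracts this term:
\begin{equation}
z_S=\frac1{N+1}\sum_{l=0}^N\omega_{Sl}\bigotimes_{i\in S}v_{il},\qquad
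\omega_{Sl}=\prod_{i\in S}e^{\mathrm i\phi_l}|r_{il}| .
\label{eq:fourier}
\end{equation}
In setting $l$, use Eq.~\eqref{eq:T} with
\[
g_l(s)=2^{-N_A/2}\,\mathrm{Re}\sum_Sw_{B_{[S]}}(z)\,\omega_{Sl}\,s_S,
\]
and let $\bar T$ be the average over the block. By Eqs.~\eqref{eq:parity} and~\eqref{eq:fourier},
\[
\E[\bar T|z]=\tr(B\sigma_A)+\mathrm{Re}\sum_Sw_{B_{[S]}}\langle\Delta_{[S]},z_S\rangle .
\]
Hence $\bar T$ is unbiased. As in Eq.~\eqref{eq:f}, this conditional mean has variance at most $1.16^{N_A}\|B\|_2^2\|\Delta\|_2^2$.

The average of $|r_{il}|^2$ over the phase of $z_i$ equals $2$, and $|w_x|$ does not depend on these phases. Thus $\E|w_{B_{[S]}}\omega_{Sl}|^2\le7^{|S|}\|B_{[S]}\|^2$, and
\[
\E[g_l^2]\le2^{-N_A}\Big(\sum_S7^{|S|/2}\|B_{[S]}\|\Big)^2\le4^{N_A}\|B\|_2^2 .
\]
The $(N+1)N_M$ shots of a block are independent given $z$. Therefore $\Var[\bar T]\le\Lambda_4\|B\|_2^2/(N+1)$, and the average over $(N_U-L)/(N+1)$ independent blocks has variance at most $\Lambda_4\|B\|_2^2/(N_U-L)$. This bound and unbiasedness are all that App.~\ref{app:mco} requires of the last $N_U-L$ settings. Hence Eq.~\eqref{eq:main} holds with $\Lambda=\Lambda_4$.

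\end{document}
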